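# Near-Optimal Dictionary Preconditioning for Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines, for every redundant dictionary, how much (Orthogonal) Matching Pursuit can gain in the worst case from a sensing dictionary. We attach to the dictionary a *sensing index* $\kappa$. If $2K-1<\kappa$, one linear program produces a sensing dictionary that selects only correct atoms for all $K$-sparse signals. This condition is weaker than the cumulative cross-coherence condition of Schnass and Vandergheynst, and it can raise the guaranteed sparsity from $1$ to $\lfloor d/2\rfloor$ in dimension $d$. Our main result is a converse: no sensing dictionary, however constructed, reaches a sparsity above $4\kappa+\log_2 d+5$, or above $(1+o(1))\kappa$ when $\kappa\gg\log^3 d$. In the latter range the linear program is therefore optimal up to a factor $2+o(1)$. Examples show that both ends of the interval from $\kappa/2$ to $\kappa$ occur and that an additive term growing with $d$ is unavoidable.

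## 1 Introduction

Greedy algorithms are a cheap way to decompose a signal in a redundant dictionary, but correlated atoms easily mislead them. Schnass and Vandergheynst [10] proposed to counter this by making the selection with a second dictionary. To state the resulting design problems we first fix some notation.

A dictionary is a real $d\times N$ matrix $\mathbf\Phi=[\varphi_1\dots\varphi_N]$ with $N>d$ and unit norm columns. A sensing dictionary is any real matrix $\mathbf\Psi=[\psi_1\dots\psi_N]$ of the same size. We write
$$G=\mathbf\Psi^\star\mathbf\Phi,\qquad G_{jk}=\langle\psi_j,\varphi_k\rangle,$$
and $G_{IJ}$ for the submatrix with rows $I$ and columns $J$. In each step, (Orthogonal) Matching Pursuit, or (O)MP, selects the index whose sensing atom has the largest absolute inner product with the residual. It then updates the residual using the selected atoms of $\mathbf\Phi$.

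For $1\le K<N$ we call an $N\times N$ matrix $G$ *$K$-correct* if every $x\ne0$ with at most $K$ nonzero entries satisfies
$$|(Gx)_j|<\|Gx\|_\infty\quad\text{whenever }x_j=0.$$
We call $\mathbf\Psi$ $K$-correct if $\mathbf\Psi^\star\mathbf\Phi$ is. This says exactly that, however ties are broken, (O)MP selects only atoms of the true support for every $K$-sparse signal.

**Problem 1.** *Given $\mathbf\Phi$, find the largest $K$ for which a $K$-correct sensing dictionary exists, and construct one.*

We denote this number by $K_{\rm opt}$, with $K_{\rm opt}=0$ if there is no such $K$. A quantitative version is the optimisation problem (13) of [10].

**Problem 2.** *Given $\mathbf\Phi$ and $K$, find the infimum $\theta_K$ over all $\mathbf\Psi$ of*
$$\theta_K(\mathbf\Psi)=\max_{|I|=K}\ \max_{j\notin I}\|G_{jI}G_{II}^{-1}\|_1,$$
*where $\theta_K(\mathbf\Psi)=\infty$ if some $G_{II}$ is singular.*

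The basic guarantee uses $\beta=\min_i|G_{ii}|$ and the cumulative cross-coherence $\tilde\mu_1(K)=\max_i\max_{|J|=K,\,i\notin J}\sum_{j\in J}|G_{ij}|$. It extends Tropp's result [12] for $\mathbf\Psi=\mathbf\Phi$.

**Theorem 1** ([10, Theorem 4]). *$\mathbf\Psi$ is $K$-correct if $\theta_K(\mathbf\Psi)<1$, and in particular if*
$$\tilde\mu_1(K)+\tilde\mu_1(K-1)<\beta.\tag{1}$$

In [10] Problem 2 is left unsolved, and condition (1) is targeted by alternating projections. Li [8] later formulated sensing dictionary design as a linear program. Lee, Bresler and Junge [7] introduced oblique pursuits, with guarantees under a restricted biorthogonality property. For Basis Pursuit, Juditsky and Nemirovski [6] and Tang and Nehorai [11] showed how linear programming verifies that $\|v\|_1>2K\|v\|_\infty$ for all nonzero $v\in\ker\mathbf\Phi$.

These works give sufficient conditions. The negative results we know of concern specially built dictionaries [1], random dictionaries with $\mathbf\Psi=\mathbf\Phi$ [9], or the dimension needed for the stronger requirement $Gx\approx x$ [4]. They leave open whether, for a given dictionary, some cleverer sensing dictionary does far better than any coherence criterion certifies.

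We answer this question in terms of the *sensing index*
$$\kappa=\sup\{\rho>0:\ \text{some }\mathbf\Psi\text{ has }G_{kk}>0\text{ and }\rho|G_{jk}|\le G_{kk}\text{ for all }j\ne k\}.\tag{2}$$
The diagonal of $G$ is free here, and each entry is compared with the diagonal entry of its *column*. The choice $\mathbf\Psi=\mathbf\Phi$ shows that $\kappa\ge1$.

**Theorem 2.** *The following statements hold for every dictionary.*

*(a) If $2K-1<\kappa$, one linear program yields a $K$-correct sensing dictionary. The hypothesis holds whenever some $\mathbf\Psi$ satisfies (1).*

*(b) For every integer $n\ge1$ we have $K_{\rm opt}\le n+2(12d)^{1/n}\kappa$. Together with (a) this gives*
$$\frac{\kappa-1}{2}\ \le\ K_{\rm opt}\ \le\ 4\kappa+\log_2d+5.$$

*(c) If a $K$-correct sensing dictionary exists, then*
$$\kappa\ge K\left(1-15\Big(\frac{\ln^3(12d)}{K}\Big)^{1/7}\right).$$
*In particular $K_{\rm opt}\le(1+o(1))\kappa$ as $\kappa/\ln^3(12d)\to\infty$.*

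*(d) If $2K-1<\kappa$, then*
$$\frac K\kappa\cdot\frac{1-\theta_K^2}{1+\theta_K^2}\le\theta_K\le\frac K{\kappa-K+1}.$$
*In particular $\theta_K=(1+O(K/\kappa))\,K/\kappa$.*

There is no assumption on the coherence, conditioning or redundancy of $\mathbf\Phi$. The next theorem shows that $\kappa$ cannot locate $K_{\rm opt}$ much more precisely.

**Theorem 3.** *There are sequences of dictionaries with $d\to\infty$ for which, respectively,*

*(a) $\kappa/\ln^3d\to\infty$ and $K_{\rm opt}/\kappa\to1/2$;*

*(b) $\kappa/\ln^3d\to\infty$ and $K_{\rm opt}/\kappa\to1$;*

*(c) $\kappa\to1$ and $K_{\rm opt}\ge c\ln d/\ln\ln d$ for an absolute constant $c>0$.*

The order in (c) is the largest possible for bounded $\kappa$, by Theorem 2(b) with $n=\lceil2\ln d/\ln\ln d\rceil$.

In Section 2 we construct the sensing dictionaries. In Section 3 we prove the converse and give two of the examples. Section 4 discusses limitations and open questions. The more technical proofs of Theorems 2(c) and 3(c) are in the appendices.

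## 2 Sensing Dictionaries with a Free Diagonal

Two observations will be used throughout. First, $K$-correctness is equivalent to $\theta_K(\mathbf\Psi)<1$. Indeed, a null vector of $G_{II}$ violates $K$-correctness. If $G_{II}$ is invertible, $x$ is supported in $I$ and $f=Gx$, then $f_I$ can be prescribed freely and $f_j=G_{jI}G_{II}^{-1}f_I$. Thus $\theta_K(\mathbf\Psi)$ is the largest possible ratio $|f_j|/\|f_I\|_\infty$ with $j\notin I$ and $|I|=K$.

Second, $K_{\rm opt}$, $\theta_K$ and $\kappa$ do not change when the atoms are multiplied by positive numbers. We may therefore drop the unit norm requirement when studying them.

### 2.1 Worst Case Analysis with Weights

Let $\mathbf\Psi$ be as in (2), with $\rho>2K-1$. Take $x\neq0$ supported in a set $I$ of size $K$, scaled so that $\max_kG_{kk}|x_k|=1$. If $i$ attains this maximum and $j\notin I$, then
$$|(Gx)_i|\ge1-\frac{K-1}\rho,\qquad |(Gx)_j|\le\frac K\rho.$$
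Consequently
$$\theta_K(\mathbf\Psi)\le\frac K{\rho-K+1}<1.\tag{3}$$
Letting $\rho\to\kappa$ proves the upper bound in Theorem 2(d).

To compare with (1) we describe $\kappa$ through the kernel of $\mathbf\Phi$. The following lemma is a weighted form of the duality in [6, Section 4.2].

**Lemma 1.** *Let $\rho>0$ and $w_1,\dots,w_N>0$. There is a $\mathbf\Psi$ with $G_{kk}=w_k$ and $\rho|G_{jk}|\le w_k$ for all $j\ne k$ if and only if*
$$\rho\,w_j|v_j|\le\sum_{k\ne j}w_k|v_k|\qquad\text{for all }j\text{ and all }v\in\ker\mathbf\Phi.\tag{4}$$

Proof: Necessity follows from $(Gv)_j=0$. For sufficiency fix $j$. On $\ker\mathbf\Phi$ the functional $v\mapsto w_jv_j$ is dominated by the seminorm $\rho^{-1}\sum_{k\ne j}w_k|v_k|$. By Hahn–Banach it extends to a functional $\langle a,\cdot\rangle$ with $a_j=0$ and $|a_k|\le w_k/\rho$. Let $\delta_j$ be the $j$th standard basis vector. Then $w_j\delta_j-a$ is orthogonal to $\ker\mathbf\Phi$, so it equals $\mathbf\Phi^\star\psi_j$ for some $\psi_j$. □

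Applying (4) to a nonzero null vector with at most $d+1$ nonzero entries shows that $\kappa\le d$.

Now suppose that some $\mathbf\Psi$ satisfies (1), and let $v\in\ker\mathbf\Phi$ have $|v_j|=\|v\|_\infty=1$. If $\|v\|_1\le2K$, then
$$\beta\le|G_{jj}|\le\sum_{k\ne j}|G_{jk}||v_k|\le\tilde\mu_1(K)+\tilde\mu_1(K-1),$$
because the sum is at most that of the $2K-1$ largest off-diagonal moduli in row $j$. This contradicts (1). Hence (1) implies
$$\|v\|_1>2K\|v\|_\infty\quad\text{for all nonzero }v\in\ker\mathbf\Phi.\tag{5}$$
By compactness, (4) then holds with all $w_k=1$ and some $\rho>2K-1$. So $\kappa>2K-1$.

### 2.2 A Linear Program for Calculating Sensing Dictionaries

Given $K$, we look for $\mathbf\Psi$ with
$$\langle\psi_k,\varphi_k\rangle\ge1\pm(2K-1)\langle\psi_j,\varphi_k\rangle\qquad\text{for all }j\ne k\text{ and both signs}.\tag{6}$$
These are $2N(N-1)$ linear inequalities in $dN$ unknowns. By scaling $\mathbf\Psi$, they are feasible exactly when $\kappa>2K-1$. Every solution is $K$-correct by (3). This completes the proof of Theorem 2(a).

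As pointed out in [10], OMP with a sensing dictionary may select a correct atom twice. The oblique update of [7] avoids this. If $J$ is the set selected so far for the signal $y$, the residual $y-\mathbf\Phi_JG_{JJ}^{-1}\mathbf\Psi_J^\star y$ is orthogonal to $\psi_j$ for all $j\in J$. With this update any $K$-correct $\mathbf\Psi$ finds the whole support in at most $K$ steps.

## 3 Arbitrary Sensing Dictionaries

We now start from a $K$-correct $\mathbf\Psi$ and look for weights satisfying (4). The difficulty is that $G$ need not be symmetric or close to diagonal, and correct atoms may win by an arbitrarily small amount. We will build the weights from suitably defined margins, after modifying $G$ so that these margins differ by a factor of at most $12d$.

### 3.1 Worst Case Analysis of the Margins

Let $G$ be $K$-correct with positive diagonal. In particular $|G_{jk}|<G_{kk}$ for $j\ne k$. We write $S+j$ and $S-j$ for adding and removing an index. For $|S|\le K$ define
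$$p_j^S=G_{jS}G_{SS}^{-1},\qquad h_j^S=1-\|p_j^S\|_1,\qquad G^S=G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot},\qquad g_j^S=G^S_{jj},$$
with $G^\emptyset=G$ and $h_j^\emptyset=1$. The entries of the row vector $p_j^S$ are denoted $p^S_{jk}$. The columns of $G^S$ indexed by $S$ vanish, and $\ker G\subset\ker G^S$.

If $j\in S$, then $p_j^S$ is a standard basis vector. If $j\notin S$, then $h_j^S>0$ by the first observation of Section 2, and therefore $0<g_j^S<2G_{jj}$. In this case we set
$$e_j^S=h_j^S/g_j^S,\qquad q_{jk}^S=G_{jk}^S/g_j^S,$$
and call $e_j^S$ a *margin*.

Since $g_j^S>0$, the inverse $H^U=G_{UU}^{-1}$ exists for all $|U|\le K+1$. For distinct $j,k\in U$, block inversion gives
$$H^U_{jj}=\frac1{g_j^{U-j}},\qquad H^U_{jk}=-\frac{p_{jk}^{U-j}}{g_j^{U-j}}=-\frac{q_{jk}^{U-j-k}}{g_k^{U-k}}.\tag{7}$$
Thus $H^U$ is strictly diagonally dominant, with
$$H_{jj}^U-\sum_{k\in U-j}|H_{jk}^U|=e_j^{U-j}>0.\tag{8}$$
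The next lemma is a quantitative form of the classical fact that Schur complements preserve diagonal dominance [2].

**Lemma 2.** *Let $S\subset U$ with $|S|\le K$ and $|U|\le K+1$. For $j\in S$,*
$$H^S_{j\cdot}=\sum_{k\in U}H^U_{jk}p_k^S,\qquad e_j^{S-j}\ge e_j^{U-j}+\sum_{k\in U\setminus S}|H^U_{jk}|h_k^S,\tag{9}$$
$$\frac{g_j^{U-j}}{g_j^{S-j}}\le1+\sum_{k\in U\setminus S}|p_{jk}^{U-j}||p_{kj}^S|\le2.\tag{10}$$
*If $|U|\le K$, then for every index $u$,*
$$p_u^S=\sum_{k\in U}p_{uk}^Up_k^S,\qquad h_u^S\ge h_u^U+\sum_{k\in U\setminus S}|p^U_{uk}|h_k^S.\tag{11}$$

Proof: Both identities are verified by multiplying on the right by $G_{SS}$. The first one gives
$$H^S_{jj}-\sum_{i\in S-j}|H^S_{ji}|\ge H^U_{jj}-\sum_{i\in S-j}|H^U_{ji}|-\sum_{k\in U\setminus S}|H^U_{jk}|(1-h_k^S),$$
which by (8) is the inequality in (9). Its $j$th entry, together with (7), gives (10). Taking $\ell_1$ norms in the second identity gives the inequality in (11). □

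We pass from small submatrices to null vectors of any support size by sampling, in the spirit of Maurey's empirical method.

**Lemma 3.** *Let $j\notin T$, let $s\ge1$ be an integer with $|T|+s\le K$, and let $w_1,\dots,w_N>0$. Suppose that*
$$\sum_{k\in D}\frac{|q_{jk}^{T\cup D-k}|}{w_k}\le b$$
*for all $D$ disjoint from $T+j$ with $|D|\le s$. Then $s|v_j|\le b\sum_{k\ne j}w_k|v_k|$ for all $v\in\ker G$.*

Proof: Let $\Omega$ be the complement of $T+j$ and $m=\sum_{k\in\Omega}w_k|v_k|$. For $J\subset\Omega$ with $|J|<s$, the equation $G^{T\cup J}v=0$ gives
$$|v_j|\le\sum_{k\in\Omega}|q_{jk}^{T\cup J}||v_k|.$$
This settles the case $m=0$. Otherwise draw $k_1,\dots,k_s$ independently from $\Omega$ with probabilities $w_k|v_k|/m$. Put $J_i=\{k_l:l\ne i\}$ and $Y_i=|q_{jk_i}^{T\cup J_i}|/w_{k_i}$. Conditioning on $J_i$ shows that $\mathbb EY_i\ge|v_j|/m$.

Let $D$ be the set of indices drawn. If $k_i$ is drawn more than once, then $Y_i=0$. Otherwise $J_i=D-k_i$. Hence $\sum_iY_i\le b$, and taking expectations finishes the proof. □

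We can already complete the proof of Theorem 2(d). Let $\theta=\theta_K(\mathbf\Psi)<1$. After changing signs of sensing atoms and rescaling atoms, $G$ has unit diagonal. By (11), $\|p_j^S\|_1\le\theta$ whenever $j\notin S$ and $|S|\le K$. So all off-diagonal entries of $G$ have modulus at most $\theta$, and $|g_j^S-1|\le\theta^2$. By (7), Lemma 3 applies with
$$T=\emptyset,\qquad s=K,\qquad w_k=1,\qquad b=\theta\,\frac{1+\theta^2}{1-\theta^2}.$$
Lemma 1 gives $\kappa\ge K/b$, and we let $\theta\to\theta_K$.

### 3.2 Regularising the Margins

The last estimate is useless when $\theta$ is close to $1$. In the potential theory of Markov chains, passing to the resolvent adds killing while preserving the maximum principle, see [3]. We show that a version of this works for signed matrices whose maximum principle holds only on sparse vectors. It costs a single unit of sparsity.

**Lemma 4.** *Let $K\ge2$, and let $G=\mathbf\Psi^\star\mathbf\Phi$ be $K$-correct with unit diagonal. There is a $(K-1)$-correct matrix $G'$, with positive diagonal and $\ker G'=\ker G$, whose margins lie in $[\frac1{8d},\frac32]$ for all $j\notin S$ with $|S|\le K-2$.*

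Proof: Among the atoms choose a basis $(\varphi_k)_{k\in\Lambda}$ of their span with maximal volume. By Cramer's rule every atom has coefficients of modulus at most one in this basis. Therefore
$$|\Lambda|\le d,\qquad 1=q_{jj}^S\le\sum_{k\in\Lambda}|q_{jk}^S|.\tag{12}$$
Let $E$ be diagonal, with entries $1/(4d)$ on $\Lambda$ and $0$ elsewhere. The operator norm of $GE$ on $\ell_\infty$ is at most $1/4$, so we can define
$$G'=(\mathbf I+GE)^{-1}G.$$
Clearly $\ker G'=\ker G$. Below, all unprimed quantities refer to $G$.

*Claim.* Let $j\notin S$, $|S|\le K-1$, and let $x$ be supported in $U=S+j$. If $f=G'x$ satisfies $f_j=\|f\|_\infty=1$, then $x_j\ge1/(8d)$.

We have $f=G(x-Ef)$. Let $c=H^Uf_U$, extended by zero, and put $\tilde f=Gc$. Then $\tilde f=f$ on $U$, and
$$f-\tilde f=G^U(x-Ef)=-G^UEf.$$
The entries of $G^U$ have modulus at most $2$, so $\|f-\tilde f\|_\infty\le1/2$.

Write $q_k=q_{jk}^S$. By (8) we have $c_j>0$, and by (7)
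$$c_j=\frac{f_j-p_j^Sf_S}{g_j^S}=x_j-\frac1{4d}\sum_{k\in\Lambda}q_kf_k.\tag{13}$$
For $k\notin U$ we may also compute $c_j$ on the set $U+k$. By (8) and (7),
$$c_j=\sum_{i\in U+k}H_{ji}^{U+k}\tilde f_i\ge|H_{jk}^{U+k}|+H_{jk}^{U+k}\tilde f_k=\frac{|q_k|-q_k\tilde f_k}{g_k^U}.$$
Since $g_k^U<2$, we get $q_k\tilde f_k\ge|q_k|-2c_j$. This also holds for $k\in S$, where $q_k=0$, and for $k=j$, where $q_j=\tilde f_j=1$. Hence $q_kf_k\ge|q_k|/2-2c_j$ for all $k$. Now (12) and (13) give
$$x_j\ge c_j+\frac1{4d}\Big(\frac12-2dc_j\Big)\ge\frac1{8d},$$
which proves the claim.

If $x\ne0$ is $(K-1)$-sparse, then $G'x\ne0$. The claim, applied to a multiple of $x$, shows that $|G'x|$ cannot be maximal at an index where $x$ vanishes. So $G'$ is $(K-1)$-correct.

The entries of $G'$ have modulus at most $4/3$, and $G'=G-GEG'$, so $G'_{jj}\ge2/3$. Margins decrease as $S$ grows, by (9), so those of $G'$ are at most $1/G'_{jj}\le3/2$.

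Finally let $|S|\le K-2$, $U=S+j$ and $H'=(G'_{UU})^{-1}$. Prescribe $f_j=1$ and $f_i=-\operatorname{sgn}H'_{ji}$ for $i\in S$, and let $x=H'f_U$, extended by zero. By (8), $x_j$ is the margin of $G'$ for $j$ and $S$. By $(K-1)$-correctness $\|G'x\|_\infty=1$, so the claim gives $x_j\ge1/(8d)$. □

### 3.3 From Margins to Weights

We now prove Theorem 2(b). Let $\mathbf\Psi$ be $K$-correct. Since $\kappa\ge1$, we may assume $n\le K-2$. Normalise $G$ to unit diagonal and replace it by the matrix of Lemma 4. From now on all quantities refer to this $(K-1)$-correct matrix, whose kernel contains $\ker\mathbf\Phi$.

For $0\le t\le K-2$ define
$$w_j(t)=\max\{1/e_j^T:\ j\notin T,\ |T|\le t\}.$$
These numbers are nondecreasing in $t$ and lie in $[2/3,8d]$.

Let $s=K-n$. Fix $j$ and $t<n$, and let $T$ attain $w_j(t)$. Put $S=T+j$. For $D$ disjoint from $S$ with $|D|\le s$, write $U=S\cup D$ and $q_k=q_{jk}^{T\cup D-k}$. For $k\in D$, (7) and (10) give
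$$|H_{jk}^U|h_k^S=|q_k|\,e_k^S\,\frac{g_k^S}{g_k^{U-k}}\ge\frac{|q_k|}{2w_k(t+1)}.\tag{14}$$
By (9), the sum of the left-hand sides over $k\in D$ is at most $e_j^T=1/w_j(t)$. Since $|T|+s\le K-1$, Lemma 3 yields
$$\frac s2\,w_j(t)|v_j|\le\sum_{k\ne j}w_k(t+1)|v_k|\qquad(v\in\ker\mathbf\Phi).\tag{15}$$

It remains to get the same weights on both sides. Set $\lambda=(12d)^{1/n}$ and $w_k=\sum_{t=0}^{n-1}\lambda^{-t}w_k(t)$. As $w_k(n)\le\lambda^nw_k(0)$, we have
$$\sum_{t=0}^{n-1}\lambda^{-t}w_k(t+1)=\lambda\big(w_k-w_k(0)+\lambda^{-n}w_k(n)\big)\le\lambda w_k.\tag{16}$$
Multiplying (15) by $\lambda^{-t}$ and summing gives (4) with $\rho=s/(2\lambda)$. Hence $K-n\le2\lambda\kappa$, as claimed. The choice $n=\lceil\log_2(12d)\rceil$ gives $K\le4\kappa+\log_2d+5$. □

### 3.4 Examples

**A basis and one more atom.** Let $\mathbf\Phi=[\mathbf I_d\ \varphi]$, where the unit vector $\varphi$ has no zero entry and $\|\varphi\|_1\le3$. The kernel is spanned by $v=(\varphi,-1)$. The weights $w_k=1/|v_k|$ in Lemma 1 show that $\kappa=d$.

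If $2K\ge d+1$, then $v=x-x'$ for two $K$-sparse vectors with disjoint supports. They represent the same signal, which rules out $K$-correctness. Thus $K_{\rm opt}=\lfloor d/2\rfloor$, and (6) attains this value. This proves Theorem 3(a).

On the other hand, $\|v\|_1\le4\|v\|_\infty$. By (5), *no* sensing dictionary satisfies (1) even for $K=2$.

**Anticommuting Hadamard matrices.** This construction is modelled on Huang's signed hypercube [5]. Let $F$ be a Hadamard matrix of order $q=2^m$, and set
$$C=\begin{pmatrix}0&F\\F^\star&0\end{pmatrix},\qquad Z=\begin{pmatrix}\mathbf I_q&0\\0&-\mathbf I_q\end{pmatrix},\qquad A_i=Z^{\otimes(i-1)}\otimes C\otimes\mathbf I_{2q}^{\otimes(m-i)}.$$
The symmetric matrices $A_1,\dots,A_m$ anticommute and square to $q\mathbf I$. So $A=\sum_iA_i$ satisfies $A^2=\rho^2\mathbf I$ with $\rho=\sqrt{mq}$. It has zero diagonal, and each column has $mq$ nonzero entries, all $\pm1$. Hence $G=\mathbf I+A/\rho$ is the Gram matrix of a dictionary with $N=(2q)^m$ and $d=N/2$.

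Taking $\mathbf\Psi=\mathbf\Phi$ gives $\kappa\ge\rho$. The columns of $\mathbf I-A/\rho$ are null vectors. Applying (4) to column $j$, where $j$ has the largest weight, gives $\kappa\le\rho$.

Let $|I|=K\le\rho$, $M=A_{II}$ and $M_i=(A_i)_{II}$. Regard indices as words of length $m$, so that $A_i$ only links words differing exactly in position $i$. The entries of $M^2$ are as follows:

- On the diagonal they are at most $K$.
- For words differing only in position $i$ they agree with those of $M_i^2$.
- For words differing in two positions they have modulus at most $2$.
- All others vanish.

Moreover $\sum_i\|M_i^2\|_F^2\le q\sum_i\|M_i\|_F^2\le qK^2$. So the spectral norm satisfies
$$\|M\|^4\le\|M^2\|_F^2\le K^3+4K^2+qK^2\le\gamma^4\rho^4,\qquad\gamma=(5/\rho+1/m)^{1/4}.$$
For large $m$ and $j\notin I$ we conclude that
$$\|G_{jI}G_{II}^{-1}\|_1\le\frac{\sqrt K\,\|G_{jI}\|_2}{1-\gamma}\le\frac K{(1-\gamma)\rho}.$$
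Thus $\mathbf\Phi$ itself is $K$-correct for all $K<(1-\gamma)\kappa$. As $m\to\infty$ we have $\gamma\to0$, $\ln d=O(m^2)$ and $\kappa\ge2^{m/2}$. Together with Theorem 2(c), this proves Theorem 3(b).

## 4 Discussion, Conclusions & Future Work

The design of a sensing dictionary involves exponentially many supports and an inverse matrix for each of them. We have seen that its outcome is nevertheless governed by one pairwise quantity. When $\kappa\gg\log^3d$, no other design method and no sharper recovery criterion can improve on the sparsity delivered by (6) by more than a factor $2+o(1)$. The free diagonal is essential for this, as the first example shows.

Our results concern real dictionaries, noiseless signals and the requirement that no wrong atom is ever selected. They do not limit average performance, or algorithms that tolerate wrong selections and run for more steps. The program (6) also does not control the norms $\|\psi_j\|_2$, which matter in the presence of noise. Bounds on these norms can be added as convex constraints.

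Two questions remain open. Theorem 3 shows that the factor $2$ cannot be removed using $\kappa$ alone, but another efficiently computable quantity might do better. We also do not know whether $\kappa\gg\log d$ already suffices for $K_{\rm opt}\le(1+o(1))\kappa$.

## A Proof of Theorem 2(c)

The factor $2$ in (14) comes from (10). The next lemma removes it for all but a few indices, at the price of slightly enlarging $S$.

**Lemma 5.** *Let $G$ be $K$-correct with positive diagonal. Let $U=S\cup D$ be a disjoint union with $|U|\le K+1$ and $|D|\le s$, and let $r\ge1$ be an integer. There is a set $B\subset D$ with $|B|\le r$ such that for each $k\in D\setminus B$ there is a set $W_k$ with*
$$B\subset W_k\subset D-k,\qquad|W_k|\le3r-1,\qquad g_k^{U-k}\le(1+s^2/r^3)\,g_k^{S\cup W_k}.$$

Proof: If $|D|\le r$, take $B=D$. Otherwise consider the Markov chain on $D$ with transition probabilities $P_{uk}=|p_{uk}^{U-u}|$ for $u\ne k$ and $P_{uu}=0$. The row sums are less than one, and the chain stops with the remaining probability. For $R\subset D$ and $u\ne k$, let $\pi_{uk}(R)$ be the probability that the chain started at $u$ reaches $k$ without first visiting $R-k$. The starting point counts as a visit.

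Choose $R$ uniformly among the $r$-subsets of $D$. For a fixed trajectory from $u$, order $D$ by time of first visit, with unvisited states last. The number of $k\ne u$ reached without first visiting $R-k$ is at most the number of states preceding the first member of $R$. The latter has mean $(|D|-r)/(r+1)\le s/r$. We can therefore fix $R$ with $\sum_{k}\sum_{u\ne k}\pi_{uk}(R)\le s^2/r$. Define
$$\eta_k=\frac1r\sum_{u\in D-k}\pi_{uk}(R),\qquad B=\{k\in D:\eta_k>s^2/r^3\},$$
$$W_k=\big(B\cup R\cup\{u:P_{ku}>1/r\}\big)-k.$$
Then $|B|\le r$ and $|W_k|\le3r-1$.

Fix $k\in D\setminus B$ and put $V=S\cup W_k+k$. If $V=U$ there is nothing to prove. Otherwise, for $u\in U\setminus V$, the identity in (11) for $V\subset U-u$ gives
$$|p_{uk}^V|\le P_{uk}+\sum_{l\in U\setminus V}P_{ul}|p_{lk}^V|.$$
Iterating, we obtain $|p_{uk}^V|\le\pi_{uk}(W_k)\le\pi_{uk}(R)$. Also $P_{ku}\le1/r$ for these $u$. So (10) gives $g_k^{U-k}/g_k^{V-k}\le1+\eta_k\le1+s^2/r^3$. □

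To prove the theorem, put $L=\ln(12d)$ and $\varepsilon=(L^3/K)^{1/7}$. We may assume $\varepsilon<1/15$, so that $K>15^7$. Set
$$n=\lceil L/\varepsilon\rceil,\qquad r=\lceil(K^2/\varepsilon)^{1/3}\rceil,\qquad s=K-3rn.$$
Then $3rn\le12\varepsilon K\le K-2$ and $s^2/r^3\le\varepsilon$.

We use the regularised matrix and the weights $w_j(t)$ of Section 3.3. Let $t=3ri$ with $0\le i<n$, and let $t'=t+3r$. Take $j,T,S,D,U,q_k$ as in that section, with the present value of $s$. Let $B$ be given by Lemma 5, and write $H=H^U$ and $S'=S\cup B$.

For $k\in B$, the identity in (9) reads $H^{S'}_{jk}=H_{jk}+\sum_{u\in D\setminus B}H_{ju}p_{uk}^{S'}$. The inequalities in (9) and (11) therefore give
$$e_j^T-e_j^{T\cup B}\ge\sum_{k\in B}|H^{S'}_{jk}|h_k^S\ge\sum_{k\in B}|H_{jk}|h_k^S-\sum_{u\in D\setminus B}|H_{ju}|(h_u^S-h_u^{S'}).$$
Adding $e_j^T\ge\sum_{k\in D}|H_{jk}|h_k^S$, we get
$$2e_j^T-e_j^{T\cup B}\ge2\sum_{k\in B}|H_{jk}|h_k^S+\sum_{k\in D\setminus B}|H_{jk}|h_k^{S'}.$$
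The indices in $B$ are now counted twice, which cancels the loss in (14). For $k\in D\setminus B$ we have $|S\cup W_k|\le t'$, so (11) and Lemma 5 give
$$h_k^{S'}\ge h_k^{S\cup W_k}\ge\frac{g_k^{S\cup W_k}}{w_k(t')}\ge\frac{g_k^{U-k}}{(1+\varepsilon)w_k(t')}.$$
Using (7) and $e_j^{T\cup B}\ge1/w_j(t')$, we arrive at
$$\sum_{k\in D}\frac{|q_k|}{w_k(t')}\le(1+\varepsilon)\Big(\frac2{w_j(t)}-\frac1{w_j(t')}\Big).$$
For $0<a\le a'$ one has $(2/a-1/a')^{-1}\ge2a-a'$. Hence Lemma 3 yields
$$s\big(2w_j(t)-w_j(t')\big)|v_j|\le(1+\varepsilon)\sum_{k\ne j}w_k(t')|v_k|\qquad(v\in\ker\mathbf\Phi).$$

Let $\lambda=(12d)^{1/n}\le\exp(\varepsilon)$ and $w_k=\sum_{i=0}^{n-1}\lambda^{-i}w_k(3ri)$. Multiply the last inequality by $\lambda^{-i}$, sum over $i$, and use the computation (16) on both sides. This gives
$$s(2-\lambda)w_j|v_j|\le(1+\varepsilon)\lambda\sum_{k\ne j}w_k|v_k|.$$
By Lemma 1,
$$\kappa\ge\frac{s(2/\lambda-1)}{1+\varepsilon}\ge K(1-12\varepsilon)(1-2\varepsilon)(1-\varepsilon)\ge K(1-15\varepsilon).$$
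The asymptotic statement follows by taking $K=K_{\rm opt}\ge(\kappa-1)/2$. □

## B Proof of Theorem 3(c)

For a large integer $K$ put
$$L=K^2,\qquad Q=1+KL,\qquad n=80Q^{K+2},\qquad d=n^3.$$
Then $\ln d$ is of order $K\ln K$, so $K\ge c\ln d/\ln\ln d$. We index the atoms by the vertices of $d$ disjoint complete $n$-ary trees, each with $L$ levels. Thus $d<N\le n^{L+3}$. Write $a\preceq j$ if $a$ is $j$ or an ancestor of $j$.

**The dictionaries.** Assign the standard basis vectors of $\mathbb R^d$ to the roots, and independent uniform vectors from $\{\pm d^{-1/2}\}^d$ to the other vertices. By Hoeffding's inequality, all pairwise inner products have modulus at most $1/n$, except with probability at most $N^2\exp(-n/2)<1$. Fix such an assignment.

From each non-root vector subtract the mean of its group of $n$ siblings, leave the roots unchanged, and call the resulting vectors $\xi_a$. The centring projection has columns of $\ell_1$ norm at most $2$ and differs from the identity by at most $1/n$ in each entry. Hence the Gram matrix of the $\xi_a$ differs from the identity by at most $5/n$ in each entry. Define
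$$\varphi_j=\sum_{a\preceq j}\xi_a,\qquad\psi_j=\varphi_j+\xi_j/K.$$
As noted in Section 2, normalising the atoms afterwards changes neither $\kappa$ nor $K_{\rm opt}$.

**The sensing index tends to one.** Suppose (4) holds, and let $m_\ell$ be the largest weight on level $\ell$. Each non-leaf atom is the mean of its children, so $\rho m_\ell\le m_{\ell+1}$ for $\ell<L$. Each leaf atom is a combination of the root atoms whose coefficients have $\ell_1$ norm at most $2L\sqrt d$, so $\rho m_L\le2L\sqrt d\,m_1$. Multiplying these inequalities gives
$$\kappa\le(2L\sqrt d)^{1/L}\to1.$$

**The sensing dictionary is $K$-correct.** For a $K$-sparse $x\ne0$ set
$$X_a=\sum_{k\succeq a}x_k,\qquad F_j=\sum_{a\preceq j}X_a,\qquad f_j=F_j+X_j/K,\qquad M=\|F\|_\infty>0,$$
with the convention $F=0$ above each root. Then $\mathbf\Phi x=\sum_aX_a\xi_a$. At most $KL$ of the $X_a$ are nonzero, and each has modulus at most $2M$. Therefore
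$$|\langle\psi_j,\mathbf\Phi x\rangle-f_j|\le\frac5n(L+1)\,2KLM<\frac M{4KQ^K}.\tag{17}$$

Let $\Delta=\|f\|_\infty-M$. After a change of sign, $F_i=M$ for some $i$. Then $X_i\ge0$, so $\Delta\ge0$. The numbers $u_a=\|f\|_\infty-F_a$ are nonnegative and satisfy $X_a\le Ku_a$ and $u_i=\Delta$.

Along the path from the root to $i$, the sets $\{k\succeq a:x_k\ne0\}$ are nested. So the path splits into at most $K$ segments on which $X$ is constant, possibly followed by one on which $X$ vanishes. Moving from the lowest vertex $a$ of a segment to the vertex just above the segment increases $u$ by at most $LKu_a$, that is, by a factor of at most $Q$. A segment with $X=0$ leaves $u$ unchanged. Above the root $u=\|f\|_\infty\ge M$, so $\Delta\ge M/Q^K$.

Now let $x_j=0$. By symmetry we may assume $f_j\ge0$. If $X_j\le K\Delta/2$, then $f_j\le\|f\|_\infty-\Delta/2$. Otherwise, $X_j$ is a sum of at most $K$ nonzero values of $X$ at children of $j$. Some child $k$ then has $X_k\ge X_j/K$, and
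$$f_k-f_j=(1+1/K)X_k-X_j/K\ge X_j/K^2>\Delta/(2K).$$
In both cases $|f_j|\le\|f\|_\infty-M/(2KQ^K)$. Together with (17), this shows that $\mathbf\Psi$ is $K$-correct. □
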